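# A Short Proof of Global Convergence of Update Rules based on Kullback-Leibler, Gamma, and Rényi Divergences for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given for the theorem of Seki and Takahashi on three multiplicative update rules for nonnegative matrix factorization. The rules use Kullback-Leibler divergence, γ-divergence or Rényi divergence, with a quadratic penalty and a positive lower bound on the variables. The theorem states that the iterates have limit points, all of which are stationary for the penalized, lower-bounded problem. After a change of variables, one concavity property of power means yields descent for all three rules and all their parameter values at once.

## 1. Introduction

Nonnegative matrix factorization (NMF) [1] seeks an approximation

$$X\approx WH \tag{1}$$

of a nonnegative $m\times n$ matrix $X$ by nonnegative factors of sizes $m\times r$ and $r\times n$. The factors are often computed by multiplicative updates, which Yang and Oja [2] derived for many error functions. An update rule is called globally convergent if, from every feasible starting point, the iterates have a limit point and all their limit points are stationary.

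Seki and Takahashi [3] obtained globally convergent rules for three scale-invariant divergences by adding a penalty term and imposing the lower bound of Gillis and Glineur [4]. Their proof has three stages. For each divergence, an auxiliary function is built by the method of [2], with logarithms treated as limits of powers, and is then minimized. Next, each update formula is estimated so that a boundedness lemma [5] applies. Finally, a general convergence theorem [6] is invoked. This approach is developed in full in [7].

Other analyses use block majorization-minimization [8]. Zhao and Tan [9] treat NMF with $\ell_1$ regularization and obtain boundedness from coercivity, as we shall. Hood and Schein [10] treat losses that are sums over entries. To apply this framework to the rules of [3], one must still construct an auxiliary function, prove that it majorizes the error function, and show that the update is its unique minimizer.

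In this paper, we avoid representing the update as a minimizer. Let $\eta$ be the exponent in the rule. We write the error function as $D^+-D^-$, where $D^+$ is concave in the variables $W_{ik}^{1/\eta}$ and $D^-$ is strictly convex in their reciprocals. The two tangent planes give an upper bound whose terms factor, and their signs can be read off from the update rule. Apart from identifying the formulas, the proof has no case distinctions among divergences or parameter ranges. It needs no limits of powers, no growth estimates for the updates, and no outside convergence theorem.

The closest precedent for our descent step is the majorization-equalization idea of Févotte and Idier [11]: it is enough that an upper bound does not increase. An earlier descent result of this kind, for Itakura-Saito divergence, is in [12]. Connections between γ-divergences and power means appear in [13]. Our final limiting argument is the classical one of Zangwill [14], and is written out in full.

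## 2. Error Functions and Power Means

Fix a nonnegative matrix $X\ne O$ and constants $C>0$ and $\epsilon>0$. For positive $W$ and $H$, put

$$Y=WH,\qquad S=\sum_{ij}Y_{ij},\qquad x=\sum_{ij}X_{ij}.$$

Powers of arrays and inequalities between arrays are entrywise, and $\mathbf 1$ is an array of ones. The problem considered in [3] is

$$\begin{array}{ll}\text{minimize}&D(W,H)\\ \text{subject to}&W\ge\epsilon\mathbf 1,\ H\ge\epsilon\mathbf 1,\end{array}\tag{2}$$

where $D$ is a divergence from Table 1 plus the penalty $\frac C2(x-S)^2$. (The word "maximize" in [3] is a misprint.) We ignore terms independent of $W$ and $H$, and write $F_\epsilon$ for the feasible region. A point of $F_\epsilon$ is stationary if each partial derivative of $D$ is nonnegative there, and is zero when the corresponding variable exceeds $\epsilon$.

**Table 1:** The three divergences, up to additive constants, and their parameters in (3).

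| Divergence | Formula | $\kappa$ | $\alpha$ | $\beta$ | $B$ |
|---|---|---|---|---|---|
| Kullback-Leibler | $x\ln S-\sum_{ij}X_{ij}\ln Y_{ij}$ | $x$ | $1$ | $0$ | $X$ |
| Gamma ($\gamma\ne-1,0$) | $\frac1{1+\gamma}\ln\sum_{ij}Y_{ij}^{1+\gamma}-\frac1\gamma\ln\sum_{ij}X_{ij}Y_{ij}^\gamma$ | $1$ | $1+\gamma$ | $\gamma$ | $X$ |
| Rényi ($\rho>0$, $\rho\ne1$) | $\ln S-\frac1{1-\rho}\ln\sum_{ij}X_{ij}^\rho Y_{ij}^{1-\rho}$ | $1$ | $1$ | $1-\rho$ | $X^\rho$ |

For a positive array $y$ and nonnegative weights $A$, not all zero, the power mean of order $p$ is

$$M_p(y;A)=\left(\frac{\sum_sA_sy_s^p}{\sum_sA_s}\right)^{1/p}\quad(p\ne0),\qquad M_0(y;A)=\exp\frac{\sum_sA_s\ln y_s}{\sum_sA_s}.$$

It is homogeneous of degree one, is nondecreasing in each entry, and lies between the smallest and largest entries of $y$.

We also use the classical fact that **$M_p$ is concave for $p\le1$**, a form of Minkowski's inequality [15]. Here is the usual proof. The function $\varphi(t)=t^p/p$, or $\ln t$ if $p=0$, is increasing and concave. Hence the set

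$$\{y:M_p(y;A)\ge1\}=\Big\{y:\sum_sA_s\varphi(y_s)\ge\varphi(1)\sum_sA_s\Big\}$$

is convex. If $y$ and $y'$ have means $\mu$ and $\mu'$, this set contains $y/\mu$ and $y'/\mu'$, and therefore $(y+y')/(\mu+\mu')$. Thus $M_p(y+y';A)\ge\mu+\mu'$, and homogeneity gives concavity.

Expanding the penalty, we may now take $D=D^+-D^-$ in all three cases, where

$$D^+=\kappa\ln M_\alpha(Y;\mathbf 1)+\frac C2S^2,\qquad D^-=\kappa\ln M_\beta(Y;B)+CxS.\tag{3}$$

Both functions are smooth for positive $W$ and $H$.

## 3. Modified Updates based on Three Divergences

Differentiating (3) gives the positive quantities

$$P_{ik}=\frac{\partial D^+}{\partial W_{ik}}=\kappa\frac{\sum_jY_{ij}^{\alpha-1}H_{kj}}{\sum_{ab}Y_{ab}^\alpha}+CS\sum_jH_{kj},$$

$$Q_{ik}=\frac{\partial D^-}{\partial W_{ik}}=\kappa\frac{\sum_jB_{ij}Y_{ij}^{\beta-1}H_{kj}}{\sum_{ab}B_{ab}Y_{ab}^\beta}+Cx\sum_jH_{kj}.$$

Define $T_1(W,H)=(W',H)$ by

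$$W'_{ik}=\max\left(\epsilon,\ W_{ik}\left(\frac{Q_{ik}}{P_{ik}}\right)^\eta\right).\tag{4}$$

Define $T_2(W,H)=(W,H')$ likewise, using the derivatives with respect to $H_{kj}$. Both maps are continuous and send $F_\epsilon$ into itself. The iteration is

$$(W^{(l+1)},H^{(l+1)})=T_2\big(T_1(W^{(l)},H^{(l)})\big).\tag{5}$$

Substituting the parameters of Table 1 gives exactly the rules in Table 3 of [3], whose exponents can be written together as

$$\eta=\frac1{\max(2,\alpha,2-\beta)}.$$

We shall only assume the weaker condition

$$0<\eta\le\frac1{\max(2,\alpha,-\beta)}.\tag{6}$$

## 4. Strict Decrease of Error Functions

We begin with the change of variables.

**Lemma 1** Assume (6) and fix a positive $H$. On the set of positive $m\times r$ matrices, $U\mapsto D^+(U^\eta,H)$ is concave and $V\mapsto D^-(V^{-\eta},H)$ is strictly convex.

**Proof** Let $W=Z^\theta$ with $\theta=\pm\eta$. Each

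$$Y_{ij}^{1/\theta}=\Big(\sum_kH_{kj}Z_{ik}^\theta\Big)^{1/\theta}$$

is a positive multiple of a power mean of order $\theta\le1$, so it is concave in $Z$. A nondecreasing concave function of concave functions is concave. Therefore, for any weights $A$,

$$M_p(Y;A)^{1/\theta}=M_{p\theta}(Y^{1/\theta};A)\quad\text{is concave in $Z$ whenever }p\theta\le1.\tag{7}$$

For $W=U^\eta$, write

$$D^+=\kappa\eta\ln\big[M_\alpha(Y;\mathbf 1)^{1/\eta}\big]+\frac C2\big[S^{1/\eta}\big]^{2\eta}.$$

Since $S=mnM_1(Y;\mathbf 1)$, both brackets are concave in $U$ by (6) and (7). As $\ln t$ and $t^{2\eta}$ are increasing and concave, $D^+$ is concave in $U$.

For $W=V^{-\eta}$, write

$$D^-=-\kappa\eta\ln\big[M_\beta(Y;B)^{-1/\eta}\big]+Cx\sum_{ijk}H_{kj}V_{ik}^{-\eta}.$$

The bracket is concave in $V$ by (6) and (7), so the first term is convex. The second is strictly convex, because $t^{-\eta}$ is strictly convex and every $V_{ik}^{-\eta}$ has a positive coefficient. □

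**Lemma 2** Assume (6). If $z\in F_\epsilon$, $T\in\{T_1,T_2\}$ and $T(z)\ne z$, then $D(T(z))<D(z)$.

**Proof** Transposing (1) exchanges the roles of the factors, so it suffices to treat $T_1$. Let $z=(W,H)$ and put $v_{ik}=(W'_{ik}/W_{ik})^{1/\eta}$. The update multiplies $U_{ik}=W_{ik}^{1/\eta}$ by $v_{ik}$ and $V_{ik}=W_{ik}^{-1/\eta}$ by $1/v_{ik}$. By the chain rule,

$$U_{ik}\frac{\partial D^+}{\partial U_{ik}}=\eta W_{ik}P_{ik},\qquad V_{ik}\frac{\partial D^-}{\partial V_{ik}}=-\eta W_{ik}Q_{ik}.$$

Since $W'\ne W$, the tangent plane inequalities for the two functions in Lemma 1 read

$$D^+(W',H)-D^+(W,H)\le\eta\sum_{ik}W_{ik}P_{ik}(v_{ik}-1),$$

$$D^-(W',H)-D^-(W,H)>\eta\sum_{ik}W_{ik}Q_{ik}\Big(1-\frac1{v_{ik}}\Big).$$

Subtracting, we obtain

$$D(W',H)-D(W,H)<\eta\sum_{ik}\frac{W_{ik}P_{ik}}{v_{ik}}\,(v_{ik}-1)\Big(v_{ik}-\frac{Q_{ik}}{P_{ik}}\Big).\tag{8}$$

Because $W_{ik}\ge\epsilon$, rule (4) places $W'_{ik}$ in the closed interval with endpoints $W_{ik}$ and $W_{ik}(Q_{ik}/P_{ik})^\eta$. Thus $v_{ik}$ lies between $1$ and $Q_{ik}/P_{ik}$, and no term of the sum in (8) is positive. □

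## 5. Global Convergence of Three Updates

The next two statements contain Theorems 1 and 2 of [3]. In both, $X\neq O$ is nonnegative, $\epsilon$ and $C$ are arbitrary positive numbers, and the divergence is any of those in Table 1.

**Theorem 1** Under (6), every sequence generated by (5) from a point of $F_\epsilon$ is bounded.

**Proof** On $F_\epsilon$, all entries of $Y$ lie in $[\epsilon^2,S]$, and hence so do their power means. By (3),

$$D\ge\kappa\ln\frac{\epsilon^2}{S}+\frac C2S^2-CxS.$$

The right-hand side tends to infinity with $S$, while $D$ does not increase along the sequence by Lemma 2. So $S$ stays bounded. Every entry of $W$ and $H$ is at most $S/\epsilon$, which proves the claim. □

**Theorem 2** Under (6), every sequence generated by (5) from a point of $F_\epsilon$ has a convergent subsequence, and all its subsequential limits are stationary points of (2).

**Proof** Write $z_l=(W^{(l)},H^{(l)})$. Theorem 1 provides a convergent subsequence. Let $z_{l_q}\to z^*\in F_\epsilon$ be any such subsequence. Since $D(z_l)$ is nonincreasing, the whole sequence of values tends to $D(z^*)$. Continuity and Lemma 2 give

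$$D(z^*)=\lim_{q\to\infty}D(z_{l_q+1})=D(T_2(T_1(z^*)))\le D(T_1(z^*))\le D(z^*).$$

Equality holds throughout, so Lemma 2 yields first $T_1(z^*)=z^*$ and then $T_2(z^*)=z^*$.

By (4), the first identity implies $Q_{ik}\le P_{ik}$ at $z^*$, with equality if $W^*_{ik}>\epsilon$. Since $\partial D/\partial W_{ik}=P_{ik}-Q_{ik}$, these are the stationarity conditions for $W$. The second identity gives those for $H$ in the same way. □

## 6. Conclusion

We have derived the global convergence of the three penalized, lower-bounded update rules of [3] from the concavity of power means and the factorization (8). Condition (6) also admits larger exponents than those of [3]. For $\gamma<0$ one may use $1/\max(2,|\gamma|)$ in place of $1/(2+|\gamma|)$, and for $\rho>1$ one may use $1/\max(2,\rho-1)$ in place of $1/(1+\rho)$. We have not studied whether these exponents give faster algorithms.
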